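# Structure Learning in Bayesian Networks by Efficient Sampling: A Short Proof of the Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two theorems of He, Tian and Wu (2015) on sampling Bayesian network structures (DAGs). The first says that their DDS algorithm samples exactly from the order-modular posterior. The second says that their IW-DDS estimator of the structure-modular posterior is asymptotically unbiased, converges almost surely at a rate faster than any geometric one, and satisfies a deterministic error bound. We prove both at full strength from the definitions. The first takes one telescoping product, and the second takes one split sum and one union bound.

**Keywords:** Bayesian networks, Bayesian model averaging, exact sampling, renormalized estimators

## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG). When the DAG has to be learned from limited data, many candidates remain plausible. A question about the structure, such as whether some directed path is present, is then answered by averaging over the posterior. There are usually too many DAGs to enumerate.

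Friedman and Koller (2003) approached this average by sampling an order of the nodes and then a DAG consistent with it. Koivisto and Sood (2004) summed over all orders by dynamic programming (DP). He et al. (2015) combined the two in an exact sampler called DDS. These methods need an order-modular prior. For the usual structure-modular prior, He et al. built on Ellis and Wong (2008) and proposed IW-DDS, which renormalizes the posterior over the distinct sampled DAGs. Talvitie et al. (2019) later gave an exact sampler for that prior too.

Renormalizing over a subset of models has a longer history (Madigan and Raftery, 1994), and it generally introduces bias (Clyde and Ghosh, 2012). Tian et al. (2010, Proposition 1) bounded the error by the omitted posterior mass. The error vanishes once every model has been seen. He et al. use this fact for almost sure convergence, and Hubin et al. (2018, Theorem 1) use it for a Markov chain on models. For asymptotic unbiasedness, He et al. give a separate and much longer argument based on a Taylor expansion.

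This paper gives short, self-contained proofs of both theorems of He et al. For DDS, we compute the probability of a whole run and thereby avoid all intermediate posterior distributions. For IW-DDS, we bound the probability that some DAG is still unseen, and this one bound gives all three asymptotic claims. The tools are classical. Telescoping is the usual passage from counting to sampling (Jerrum et al., 1986), and the union bound is that of the coupon collector. Using boundedness to control the bias of a self-normalized estimator is also standard (see, for example, Chan et al., 2026, Appendix F.1). Our contribution is to show that these steps suffice.

Section 2 fixes the notation. Section 3 states the algorithms and theorems and compares the proofs, and Section 4 concludes. The proofs are in Appendix A. All references to He et al., including the comparison of proofs, are to the arXiv version of January 2015.

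## 2. Bayesian Learning of Network Structures

Let $V=\{1,\dots,n\}$. A DAG $G$ on $V$ is given by its parent sets $(Pa_1,\dots,Pa_n)$. The data $D$ enter through the likelihood $\prod_i \mathrm{score}_i(Pa_i:D)$. A *feature* is any function $f$ from DAGs to $\{0,1\}$.

A *structure-modular* prior with factors $p_i$ gives the weights

$$
p_{\nprec}(G,D)=\prod_{i=1}^n p_i(Pa_i)\,\mathrm{score}_i(Pa_i:D). \tag{1}
$$

Normalizing them gives the posterior $p_{\nprec}(G|D)$.

For a linear order $\prec$ on $V$, let $U_i$ be the set of predecessors of $i$. The DAG $G$ is *consistent* with $\prec$ if $Pa_i\subseteq U_i$ for all $i$. An *order-modular* prior with factors $q_i$ and $\rho_i$ gives a consistent pair the weight

$$
p(\prec,G,D)=\prod_{i=1}^n q_i(U_i)\,\beta_i(Pa_i),\qquad
\beta_i(P)=\rho_i(P)\,\mathrm{score}_i(P:D), \tag{2}
$$

and gives every other pair weight zero. With $p_\prec(D)$ denoting the total weight of all pairs, the posterior is

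$$
p_\prec(G|D)=\frac{1}{p_\prec(D)}\sum_\prec p(\prec,G,D).
$$

Under either prior, $p(f|D)=\sum_G f(G)\,p(G|D)$. We assume only that all factors are finite and nonnegative, and that the total weight is positive, so that the posterior exists. A bound on the in-degree is the special case in which $p_i$ and $\rho_i$ vanish on large sets.

### 2.1 The DP Algorithm

The algorithm of Koivisto and Sood (2004) tabulates

$$
\alpha_i(S)=q_i(S)\sum_{P\subseteq S}\beta_i(P)\qquad (S\subseteq V-\{i\}), \tag{3}
$$

$$
L(\emptyset)=1,\qquad L(S)=\sum_{i\in S}\alpha_i(S-\{i\})\,L(S-\{i\})\qquad(\emptyset\ne S\subseteq V). \tag{4}
$$

We take Eqs. (3) and (4) as definitions and assume no other property of the tables.

## 3. The Sampling Algorithms and Their Guarantees

This section recalls the algorithms of He et al. (2015) and states the results to be proved.

### 3.1 Order Sampling Algorithm

An order $(\sigma_1,\dots,\sigma_n)$ is generated from its last element to its first. Put $S_n=V$. For $k=n,\dots,1$, choose $\sigma_k=i\in S_k$ with probability

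$$
\frac{\alpha_i(S_k-\{i\})\,L(S_k-\{i\})}{L(S_k)}, \tag{5}
$$

and put $S_{k-1}=S_k-\{\sigma_k\}$. Thus $S_0=\emptyset$ and $U_{\sigma_k}=S_{k-1}$.

### 3.2 DDS Algorithm

DDS has three steps.

- **Step 1.** Compute the tables (3) and (4).
- **Step 2.** Draw $N$ orders independently as in Section 3.1.
- **Step 3.** For each order and each node $i$, independently choose $Pa_i=P\subseteq U_i$ with probability

$$
\frac{q_i(U_i)\,\beta_i(P)}{\alpha_i(U_i)}. \tag{6}
$$

Let $G_t$ be the DAG built from the $t$-th order drawn. Limits in $N$ refer to continuing the same sequence $G_1,G_2,\dots$.

**Theorem 1** (He et al., 2015, Theorem 3). *The DAGs $G_1,\dots,G_N$ are independent, and each has distribution $p_\prec(G|D)$.*

**Corollary 2** (He et al., 2015, Corollary 4). *For a feature $f$, put $r=p_\prec(f|D)$ and $\hat r_N=N^{-1}\sum_{t=1}^N f(G_t)$. Then:*

*(i) $E\hat r_N=r$.*

*(ii) $\hat r_N\to r$ almost surely.*

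*(iii) If $0<r<1$, then $\sqrt N(\hat r_N-r)/\sqrt{\hat r_N(1-\hat r_N)}$ tends in distribution to a standard normal variable.*

*(iv) If $\epsilon>0$, $0<\delta<1$ and $N\ge \ln(2/\delta)/(2\epsilon^2)$, then $\Pr(|\hat r_N-r|<\epsilon)\ge1-\delta$.*

### 3.3 IW-DDS Algorithm

IW-DDS runs DDS with $q_i\equiv1$ and $\rho_i\equiv p_i$, and keeps the set $\mathcal G_N$ of distinct DAGs among $G_1,\dots,G_N$. Its estimator, and the posterior mass it has found, are

$$
\hat p_N=\frac{\sum_{G\in\mathcal G_N}f(G)\,p_{\nprec}(G,D)}{\sum_{G\in\mathcal G_N}p_{\nprec}(G,D)},
\qquad
\Delta_N=\sum_{G\in\mathcal G_N}p_{\nprec}(G|D). \tag{7}
$$

**Theorem 3** (He et al., 2015, Theorem 6). *For every feature $f$:*

*(i) $E\hat p_N\to p_{\nprec}(f|D)$.*

*(ii) $\hat p_N\to p_{\nprec}(f|D)$ almost surely.*

*(iii) Almost surely, $\hat p_N-p_{\nprec}(f|D)=o(a^N)$ for every $0<a<1$.*

*(iv) For every $N\geq 1$, $\;\Delta_N\,\hat p_N\le p_{\nprec}(f|D)\le\Delta_N\,\hat p_N+1-\Delta_N$.*

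**Remark 4.** *The meaning of the rate.*

Part (iii) concerns individual runs, as it does in the original proof. It cannot hold for the mean absolute error. Take $n=2$, with every $p_i$ and every local score equal to 1, and let $f$ indicate the empty DAG. The three DAGs have posterior $1/3$ each, while DDS draws the empty one with probability $1/2$ and each of the others with probability $1/4$. With probability $2^{-N}$ all draws are empty, and then $\hat p_N=1$. Hence $E|\hat p_N-1/3|\ge\frac23\,2^{-N}$.

**Remark 5.** *A comparison with the proofs of He et al. (2015).*

The original proof of Theorem 1 starts from the order-sum identities of Koivisto and Sood and the parent-set posterior of Friedman and Koller. It then passes through a lemma on the last elements of an order and two propositions. Eq. (8) below replaces this chain. It also identifies $L(V)$ as the normalizing constant, so that fact needs no separate proof.

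The original proof of Theorem 3(i) writes $\hat p_N=\gamma/\tau$ as in Eq. (7). It computes the limits of $E\gamma$ and $E\tau$, expands the ratio about these means, and estimates the mean absolute deviations of $\gamma$ and $\tau$. A second argument, on a sequence space, gives (ii) and (iii), and (iv) is referred to Tian et al. (2010) and to a supplement. We keep the idea of the second argument in the quantitative form of Eq. (10), which makes the first argument unnecessary.

This also removes a step that is incorrect as printed. Appendix A.7 of He et al. asserts that

$$
\frac{\gamma}{\tau}-\frac{E\gamma}{E\tau}
=\theta\left[\frac{\gamma-E\gamma}{E\tau}-\frac{E\gamma\,(\tau-E\tau)}{(E\tau)^2}\right]
\quad\text{for some }0<\theta<1.
$$

Whenever the left side is nonzero, direct calculation forces $\theta=E\tau/\tau$. In the example of Remark 4, with $N=2$ and both draws empty, this equals $13/8$. The step can be repaired by bounding $\tau$ from below, but our proof needs no expansion at all.

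## 4. Conclusion

DDS is exact because the denominators in its sampling probabilities cancel, leaving only $L(V)$. The asymptotic guarantees of IW-DDS hold because its estimator lies in $[0,1]$ and becomes exact once a finite set has been exhausted. The proof of Theorem 3 therefore applies to any sampler whose draws are independent and identically distributed with the same support as the target posterior. It also gives the explicit bound $\varepsilon_N$ of Eq. (10) on the bias.

## Appendix A. Proofs of the Theorems and the Corollary

### A.1 Proof of Theorem 1

We first check that no division by zero occurs. Along the order of any pair $(\prec,G)$ of positive weight, Eq. (3) gives $\alpha_{\sigma_k}(S_{k-1})>0$, and Eq. (4) gives $L(S_k)\ge\alpha_{\sigma_k}(S_{k-1})L(S_{k-1})$. So every $L(S_k)$ along that order is positive. Such a pair exists, and hence $L(V)>0$. From there on, rule (5) only selects nodes with a positive numerator, which keeps the later denominators in (5) and (6) positive. The two rules sum to 1 by Eqs. (4) and (3).

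One draw produces a given pair of positive weight with probability

$$
\prod_{k=1}^n
\frac{\alpha_{\sigma_k}(S_{k-1})\,L(S_{k-1})}{L(S_k)}\cdot
\frac{q_{\sigma_k}(S_{k-1})\,\beta_{\sigma_k}(Pa_{\sigma_k})}{\alpha_{\sigma_k}(S_{k-1})}
=\frac{p(\prec,G,D)}{L(V)}, \tag{8}
$$

since the $\alpha$'s cancel and the $L$'s telescope. A pair of weight zero is never produced, because (6) only selects $Pa_i\subseteq U_i$ with $q_i(U_i)\beta_i(Pa_i)>0$.

Summing Eq. (8) over all pairs gives $L(V)=p_\prec(D)$. Summing it over $\prec$ alone then shows that $G$ is drawn with probability $p_\prec(G|D)$. Different draws use independent random choices, so they are independent. ∎

### A.2 Proof of Corollary 2

This is the standard argument, as in He et al. By Theorem 1, the $f(G_t)$ are independent Bernoulli variables with mean $r$. Part (i) is linearity of expectation, and (ii) is the strong law of large numbers. Part (iii) follows from the central limit theorem, (ii) and Slutsky's theorem; the denominator vanishes with probability tending to zero. Part (iv) follows from the inequality $\Pr(|\hat r_N-r|\ge\epsilon)\le2e^{-2N\epsilon^2}$, which holds for the average of $N$ independent $[0,1]$-valued variables with mean $r$ (Hoeffding, 1963). ∎

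### A.3 Proof of Theorem 3

Write $\pi(G)=p_{\nprec}(G|D)$ and $\pi(f)=p_{\nprec}(f|D)$, and let $\mathcal U$ be the finite set of DAGs with $\pi(G)>0$. Since $q_i\equiv1$ and $\rho_i\equiv p_i$, the weights (1) and (2) agree on consistent pairs, and every DAG is consistent with some order. By Theorem 1, the probability $\mu(G)$ of drawing $G$ is therefore positive exactly when $G\in\mathcal U$. In particular, $\mathcal G_N\subseteq\mathcal U$ and $\Delta_N>0$.

By Eq. (7), $\Delta_N\hat p_N=\sum_{G\in\mathcal G_N}f(G)\pi(G)$. Hence

$$
\pi(f)-\Delta_N\,\hat p_N=\sum_{G\notin\mathcal G_N}f(G)\,\pi(G)\;\in\;[0,\,1-\Delta_N], \tag{9}
$$

which is **(iv)**.

Let $A_N$ be the event $\mathcal G_N=\mathcal U$. On $A_N$ we have $\Delta_N=1$, so $\hat p_N=\pi(f)$ by Eq. (9). A given $G$ is missed by all $N$ draws with probability $(1-\mu(G))^N$, so

$$
\Pr(A_N\text{ fails})\;\le\;\varepsilon_N:=\sum_{G\in\mathcal U}\bigl(1-\mu(G)\bigr)^N\;\longrightarrow\;0. \tag{10}
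$$

The error $|\hat p_N-\pi(f)|$ is zero on $A_N$ and is always at most 1. Hence $|E\hat p_N-\pi(f)|\le\varepsilon_N$, which gives **(i)**.

By Eq. (10), almost surely some $A_N$ occurs, and then so do all later ones. From that point on the error is exactly zero, which gives **(ii)** and **(iii)**. ∎
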